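# A short proof of convergence for non-homogeneous quasi-convex gradient systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be a $C^1$ quasi-convex function on a real Hilbert space $H$ with $\operatorname{Argmin}\phi\neq\varnothing$, and let $f\in L^1(0,+\infty;H)$. Khatibzadeh and Mohebbi proved that, when $\nabla\phi$ is Lipschitz on bounded sets, every solution of
$$-x'(t)=\nabla\phi(x(t))+f(t)\quad\text{a.e. on }(0,+\infty)$$
converges weakly to a critical point of $\phi$. We give a shorter proof, based on a single distance inequality. It needs no energy estimate, no integrability of the gradient and no Lipschitz condition. The same argument covers the backward Euler scheme with summable errors and positive, non-summable step sizes. For even $\phi$, it also gives strong convergence in both settings without assuming that the forcing term vanishes.

**Keywords:** Gradient system, quasi-convex function, quasi-Fejér monotonicity, backward Euler scheme, weak convergence.

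**MSC(2010):** Primary: 34G20; Secondary: 34D05, 90C26.

## 1. Introduction

In what follows $H$ is a real Hilbert space, $\langle\cdot,\cdot\rangle$ is its inner product and $|\cdot|$ its norm. The arrows $\rightharpoonup$ and $\to$ stand for weak and strong convergence. A function $\phi:H\to\mathbb R$ is *quasi-convex* when all its sublevel sets are convex. Our standing assumption is that $\phi$ is quasi-convex and of class $C^1$, and that $\operatorname{Argmin}\phi\ne\varnothing$.

Two consequences of quasi-convexity will be used. If $\phi(y)\le\phi(u)$, then $\phi\le\phi(u)$ on the segment from $u$ to $y$, and differentiation at $u$ gives
$$\phi(y)\le\phi(u)\ \Longrightarrow\ \langle\nabla\phi(u),u-y\rangle\ge0. \tag{1.1}$$
Also, the sublevel sets are closed and convex, hence weakly closed. Thus
$$u_k\rightharpoonup p\ \text{ and }\ \phi(u_k)\to\min\phi\ \Longrightarrow\ p\in\operatorname{Argmin}\phi. \tag{1.2}$$

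We study the system
$$-x'(t)=\nabla\phi(x(t))+f(t)\quad\text{a.e. on }(0,+\infty),\qquad f\in L^1(0,+\infty;H), \tag{1.3}$$
and its backward Euler discretization
$$x_{n-1}-x_n=\lambda_n\nabla\phi(x_n)+f_n\quad(n\ge1),\qquad \lambda_n>0,\quad\sum_{n=1}^\infty|f_n|<+\infty. \tag{1.4}$$
A solution of (1.3) is a function in $W^{1,1}_{\rm loc}([0,+\infty);H)$ that satisfies the equation. Our results apply to any given solution of (1.3) or (1.4); existence is not discussed.

For $f\equiv0$, weak convergence in (1.3) is due to Bruck [3] for convex $\phi$ and to Goudou and Munier [7] for quasi-convex $\phi$. Kiwiel and Murty [9] treated steepest descent for quasi-convex functions on $\mathbb R^n$. Khatibzadeh and Mohebbi [8, Theorems 2.3 and 3.5] proved weak convergence to a critical point for (1.3), and for (1.4) with $\sum\lambda_n=+\infty$, assuming that $\nabla\phi$ is Lipschitz on bounded sets. Theirs is the only earlier proof of these two theorems known to us. The system with the opposite sign of the gradient is studied in [6].

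The proof in [8] rests on three estimates, each derived once for (1.3) and again for (1.4):

1. an estimate for the distance to a minimizer;
2. an energy estimate, which uses the Lipschitz condition to show that the values of $\phi$ converge;
3. an $L^1$ estimate for the gradient, when the limiting value is not minimal.

We show that the first estimate suffices, if it is stated on an arbitrary time interval and for any point at which $\phi$ is no larger than it is along that part of the trajectory. The main observation is that one such point is the point of that part of the trajectory where $\phi$ is least. This replaces the second estimate. A small translate of a minimizer along a chord of the trajectory replaces the third. Neither step refers to the equation, so each is carried out only once.

Several ingredients are borrowed. The division into two cases, with a ball around a minimizer in one of them, follows [8], which builds on [7]. The uniqueness of the weak cluster point is Opial's argument [10]. The translation along a chord comes from the classical proof that a sequence which is Fejér monotone with respect to a ball converges strongly. See [2, Proposition 5.10], [1, Remark 2.16] for its attribution to Raĭk, and [4] for quasi-Fejér sequences. Comparing an unperturbed trajectory with its own points is the idea behind self-contracted curves [5], and the reflection used for even functions is Bruck's [3]. These arguments are written out below, and no lemma of [8] is used.

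Section 2 treats (1.3) and Section 3 treats (1.4). Each ends with a strong convergence theorem, which for even $\phi$ removes the requirement in [8, Theorems 2.6 and 3.9] that the forcing term be zero. The results apply, for example, to $\phi(u)=|u|^{3/2}/(1+|u|^{3/2})$. This function is even and quasi-convex but not convex, and its gradient is not Lipschitz near $0$.

## 2. Continuous case

Given a trajectory $x$ and times $s\le t$, we call $y\in H$ *admissible on* $[s,t]$ if $\phi(y)\le\phi(x(\tau))$ for every $\tau\in[s,t]$.

**Lemma 2.1.** *Let $x$ solve (1.3), and put $\varepsilon(s)=\int_s^{\infty}|f(\tau)|\,d\tau$. Then*
$$|x(t)-y|\le|x(s)-y|+\varepsilon(s)\quad\text{whenever $y$ is admissible on }[s,t]. \tag{2.1}$$

*Proof.* The function $d=|x-y|$ is absolutely continuous on $[s,t]$. By (1.1), almost everywhere on $(s,t)$,
$$d\,d'=\langle x',x-y\rangle=-\langle\nabla\phi(x)+f,\,x-y\rangle\le|f|\,d .$$
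Hence $d'\le|f|$ almost everywhere on $\{d>0\}$. At a zero of $d$ the function is minimal, so its derivative, if it exists, is $0$. Integrating $d'\le|f|$ gives (2.1). $\square$

The next lemma involves no equation, and we state it so that it also serves in Section 3. The time set $T$ is either $[0,+\infty)$ or $\{0,1,2,\dots\}$, and intervals are taken in $T$. A *weak cluster point* of $x$ is the weak limit of some sequence $x(t_k)$ with $t_k\to+\infty$.

**Lemma 2.2.** *Let $x:T\to H$ be continuous and satisfy (2.1) for a function $\varepsilon:T\to[0,+\infty)$ that tends to $0$ at infinity. Then, as $t\to+\infty$, $x(t)$ converges strongly, or it converges weakly to a minimizer of $\phi$.*

*Proof.* A minimizer $z$ is admissible on every interval. So (2.1) shows that $x$ is bounded and that $\limsup_{t\to\infty}|x(t)-z|\le\liminf_{s\to\infty}|x(s)-z|$. That is,
$$\lim_{t\to+\infty}|x(t)-z|\ \text{ exists for each }z\in\operatorname{Argmin}\phi. \tag{2.2}$$

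*Case 1: $\liminf_{t\to\infty}\phi(x(t))=\min\phi$.* Choose $s_k\to+\infty$ with $\phi(x(s_k))\to\min\phi$. Let $p$ be any weak cluster point of $x$, and choose $t_k\ge s_k$ with $x(t_k)\rightharpoonup p$. Let $\sigma_k$ minimize $\phi\circ x$ on the compact set $[s_k,t_k]$. Then $y=x(\sigma_k)$ is admissible on $[\sigma_k,t_k]$, and (2.1) reads
$$|x(t_k)-x(\sigma_k)|\le\varepsilon(\sigma_k)\to0 .$$
Thus $x(\sigma_k)\rightharpoonup p$, while $\phi(x(\sigma_k))\le\phi(x(s_k))\to\min\phi$. By (1.2), $p$ is a minimizer.

If $p$ and $q$ are weak cluster points, then by (2.2)
$$2\langle x(t),p-q\rangle=|x(t)-q|^2-|x(t)-p|^2+|p|^2-|q|^2$$
has a limit. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. Since $x$ is bounded, it converges weakly to this minimizer.

*Case 2: $\liminf_{t\to\infty}\phi(x(t))>\min\phi$.* Fix a minimizer $z$ and $M>0$ with $|x(t)-z|\le M$ for all $t$. By continuity of $\phi$ at $z$, there are $r>0$ and $s_0\in T$ such that
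$$\text{every $y$ with }|y-z|\le r\text{ is admissible on }[s,t]\text{ whenever }s_0\le s\le t. \tag{2.3}$$
For such $s$ and $t$, take $y=z-\frac r{2M}\big(x(t)-x(s)\big)$, so that $|y-z|\le r$. Expanding the squares and then applying (2.1), we find
$$
\begin{aligned}
\frac rM\,|x(t)-x(s)|^2&=2\langle x(t)-x(s),z-y\rangle\\
&=\big(|x(t)-y|^2-|x(s)-y|^2\big)+\big(|x(s)-z|^2-|x(t)-z|^2\big)\\
&\le2(M+r)\,\varepsilon(s)+\big(|x(s)-z|^2-|x(t)-z|^2\big).
\end{aligned}
$$
By (2.2), the last line tends to $0$ as $s,t\to+\infty$. Therefore $x$ satisfies the Cauchy criterion and converges strongly. $\square$

**Theorem 2.3.** *Let $\phi:H\to\mathbb R$ be quasi-convex and $C^1$, with $\operatorname{Argmin}\phi\ne\varnothing$, and let $f\in L^1(0,+\infty;H)$. Then every solution of (1.3) converges weakly, as $t\to+\infty$, to a point $x^*$ with $\nabla\phi(x^*)=0$. If $x^*\notin\operatorname{Argmin}\phi$, the convergence is strong.*

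*Proof.* Minimizers are critical points. By Lemmas 2.1 and 2.2, it therefore remains to show that a strong limit $x^*$ is critical. Letting $t\to+\infty$ in
$$x(t)-x(t+1)=\int_t^{t+1}\nabla\phi(x(\tau))\,d\tau+\int_t^{t+1}f(\tau)\,d\tau$$
gives $0=\nabla\phi(x^*)$. $\square$

**Remark 2.4.** Theorem 2.3 contains [8, Theorems 2.3 and 2.5(a)], without the Lipschitz hypothesis. The function $t\mapsto\phi(x(t))$ was never differentiated, and we did not need to know whether it has a limit.

The next result is not needed for Theorem 2.3, but it follows from the same inequality.

**Theorem 2.5.** *Under the hypotheses of Theorem 2.3, the convergence is strong if either*

*a) $\operatorname{Argmin}\phi$ has nonempty interior, or*

*b) $\phi$ is even.*

*Proof.* a) If $z$ is an interior point of $\operatorname{Argmin}\phi$, then (2.3) holds with $s_0=0$ and some $r>0$. The computation following (2.3) applies unchanged.

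b) Since $\phi(0)\le\max\{\phi(u),\phi(-u)\}=\phi(u)$ for all $u$, the origin is a minimizer. By (2.2), $|x(t)|$ tends to a limit $R$. Given $s\le t$, let $\sigma$ minimize $\phi\circ x$ on $[s,t]$. Apply (2.1) to $y=x(\sigma)$ on $[\sigma,t]$ and to $y=-x(\sigma)$ on $[s,\sigma]$. This gives
$$|x(t)-x(\sigma)|\le\varepsilon(\sigma),\qquad 2|x(\sigma)|\le|x(s)+x(\sigma)|+\varepsilon(s).$$
Let $s\to+\infty$; the limits below are uniform in $t\ge s$. The second estimate and the triangle inequality show that $|x(s)+x(\sigma)|\to2R$. Hence
$$|x(s)-x(\sigma)|^2=2|x(s)|^2+2|x(\sigma)|^2-|x(s)+x(\sigma)|^2\to0 .$$
Together with the first estimate, this yields $|x(t)-x(s)|\to0$. $\square$

## 3. Discrete case

We now take $T=\{0,1,2,\dots\}$ and write $x(n)=x_n$, so that $x$ is automatically continuous. Only the inequality (2.1) and the criticality of a strong limit have to be checked again.

**Lemma 3.1.** *Every solution of (1.4) satisfies (2.1) with $\varepsilon(m)=\sum_{k>m}|f_k|$.*

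*Proof.* Let $y$ be admissible on $[m,n]$, and let $m<k\le n$. By (1.4) and (1.1),
$$|x_k-y|^2=\langle x_{k-1}-y-f_k-\lambda_k\nabla\phi(x_k),\,x_k-y\rangle\le\big(|x_{k-1}-y|+|f_k|\big)\,|x_k-y| .$$
Hence $|x_k-y|\le|x_{k-1}-y|+|f_k|$. Now sum over $k$. $\square$

**Theorem 3.2.** *Let $\phi:H\to\mathbb R$ be quasi-convex and $C^1$, with $\operatorname{Argmin}\phi\ne\varnothing$. Assume that $\lambda_n>0$, $\sum\lambda_n=+\infty$ and $\sum|f_n|<+\infty$. Then every solution of (1.4) converges weakly to a point $x^*$ with $\nabla\phi(x^*)=0$. If $x^*\notin\operatorname{Argmin}\phi$, the convergence is strong.*

*Proof.* By Lemmas 3.1 and 2.2, it again suffices to show that a strong limit $x^*$ is critical. Put $g=\nabla\phi(x^*)$. Summing (1.4) gives
$$\sum_{k=1}^n\lambda_k\langle\nabla\phi(x_k),g\rangle=\Big\langle x_0-x_n-\sum_{k=1}^nf_k,\ g\Big\rangle ,$$
and the right-hand side is bounded in $n$. Since $\langle\nabla\phi(x_k),g\rangle\to|g|^2$ and $\sum\lambda_k=+\infty$, we must have $g=0$. $\square$

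**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, the convergence is strong if $\operatorname{Argmin}\phi$ has nonempty interior or if $\phi$ is even.*

*Proof.* The proof of Theorem 2.5 uses only the hypotheses of Lemma 2.2, which hold by Lemma 3.1. $\square$
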